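# No Polynomial Width Suffices: NP-Hardness of Learning a Constant-Size ConvNet with Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a small neural network is NP-hard, and a common response is to train a much wider one. Whether polynomial over-parameterization can remove this worst-case obstacle is a long-standing question. We show that at every fixed depth it cannot. For every $L$, consider noiseless data generated by a convolutional network with one filter and only $L+2$ ReLU units. Unless NP = RP, no efficient algorithm can find a ReLU network with $L$ hidden layers, of any polynomial width, that predicts noticeably better than a constant. In particular, three hidden units cannot be learned by one-hidden-layer networks of any polynomial size. The result allows arbitrary weights and skip connections in the trained network, and extends to smooth activations when the weights leaving hidden units are polynomially bounded.

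## 1 Introduction

Neural networks are usually trained with far more units than are needed to represent the target. This makes the classical hardness results easy to dismiss. Blum and Rivest (1992) proved that fitting a three-node network is NP-hard, but they also observed that enlarging a network can make training easy. Livni et al. (2014) examined over-specification as a way around such results. The basic question is the following. If a *teacher* network of constant size fits the data perfectly, can one efficiently find a *student* network of polynomial size that fits it reasonably well?

Known NP-hardness results for a constant-size teacher cover ReLU students of constant size. Cryptographic and average-case lower bounds cover larger students, but they rest on stronger assumptions (see Section 2). Here we answer the question negatively for students of every fixed depth, assuming only NP $\ne$ RP.

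Our teacher is the *no-overlap network* of Brutzkus and Globerson (2017). Divide $\mathbf{x}\in\mathbb{R}^d$ into $k$ disjoint patches $\mathbf{x}[1],\dots,\mathbf{x}[k]\in\mathbb{R}^m$, and let $\sigma(z)=\max\{0,z\}$. The network with filter $\mathbf{w}\in\mathbb{R}^m$ computes
$$
f(\mathbf{x};\mathbf{w})=\frac1k\sum_{j=1}^k\sigma(\mathbf{w}\cdot\mathbf{x}[j]). \tag{1}
$$

Brutzkus and Globerson reduced set splitting to fitting (1) with a network of the same form. In their reduction the filter stores a solution, and the patches serve as the parts of a split. A positive example activates exactly one patch, and an example labeled zero activates none. The reduction therefore knows every label without knowing which patch is responsible for it. We use this idea to obtain hardness against students that share neither the size nor the architecture of the teacher.

We prove the following.

- **Hardness at every polynomial width.** For all constants $L$ and $C$, it is NP-hard under randomized reductions to distinguish two kinds of training sets with labels in $\{0,1\}$. The first kind is fit exactly by (1) with $k=L+2$. On the second kind, every ReLU network with $L$ hidden layers and $d^C$ units has squared error at least $\frac14-d^{-C}$. The constant $\frac12$ has error $\frac14$. See Section 6.
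- **Each extra patch costs the student a layer.** More generally, $k$ patches defeat every classifier that examines its input in $k-1$ adaptive rounds of polynomially many linear threshold queries. The computation between rounds is unrestricted. See Section 5.

The main difficulty is that a wide ReLU network can have exponentially many linear pieces. It is not enough to show that each fixed hyperplane is useless, since the network can use its lower layers to choose a hyperplane for the example at hand. We therefore build each example from $k-1$ independent puzzles, placed at widely separated scales, and put the label below all of them. Each puzzle switches off at most one of the teacher's $k$ patches, so one patch is always left to read the label. On an unsatisfiable instance, the student gets past only one puzzle per layer.

## 2 Related Work

NP-hardness of training ReLU networks is known in many settings where the student has the teacher's architecture (Brutzkus and Globerson, 2017; Manurangsi and Reichman, 2018; Goel et al., 2021). Alekhnovich et al. (2008) showed that an intersection of two halfspaces cannot be learned by an intersection of any constant number of halfspaces, unless NP = RP.

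The closest result to ours is due to Khot and Saket (2011), who ruled out even weak learning by an arbitrary function of a constant number of halfspaces. A thresholded ReLU network with $W$ units is a function of $2^{O(W)}$ halfspaces, so their theorem covers students of constant size. This route would reach only $W=O(\log d)$ even if it were extended to polynomially many halfspaces. The exponential loss is real: one hidden layer of $2d$ units represents the $\ell_1$ ball, which has $2^d$ facets.

Lower bounds against all efficiently computable hypotheses are known under lattice and average-case assumptions (Klivans and Sherstov, 2009; Livni et al., 2014; Daniely and Vardi, 2021; Tiegel, 2024). These works exclude polynomial time for teachers whose number of units grows with the dimension. There are barriers to basing such representation-independent bounds on NP-hardness (Applebaum et al., 2008).

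On the algorithmic side, Goel et al. (2017) learn norm-bounded ReLU networks by kernel methods, in time exponential in the inverse accuracy. Alman et al. (2026) learn functions of a constant number of halfspaces in time $2^{\tilde O(\sqrt d)}$.

Our proof borrows several further ideas.

- Nearby examples with different labels, and the "folding" of linear constraints into the examples, appear in Khot and Saket (2011).
- Signed combinations of assignments play a role similar to the super-assignments of Dinur et al. (2003).
- We amplify with the iterated four-bit function of Ambainis (2006). Its degree is $2^h$, while all its certificates have size $3^h$ (see O'Donnell et al., 2014). Nisan and Wigderson (1995) used a gap of this type to separate rank from communication.
- Instances that reveal one component per adaptive round are familiar from parallel optimization (Nemirovski, 1994).

## 3 Preliminaries

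A *ReLU network with $L$ hidden layers* has its units arranged in layers $1,\dots,L$. Each unit applies $\sigma$ to an affine function of the input and of all units in earlier layers. The output is an affine function of the input and all units. The *size* of the network is its number of units.

**Definition 3.1.** An *$r$-round classifier with $W$ queries* operates on $\mathbf{x}\in\mathbb{R}^d$ as follows. In each of $r$ rounds it chooses at most $W$ affine functions, and learns their signs at $\mathbf{x}$, in $\{-,0,+\}$. Its choices, and its final output in $\{0,1\}$, are arbitrary functions of the answers received so far.

**Lemma 3.2.** *Let $\hat f$ be a ReLU network with $L$ hidden layers and size $W\ge1$, and let $\theta\in\mathbb{R}$. Then $\mathbb{1}[\hat f>\theta]$ is an $(L+1)$-round classifier with $W$ queries.*

*Proof.* Once the signs of the pre-activations in layers below $i$ are known, each pre-activation in layer $i$ equals a known affine function of $\mathbf{x}$. Query these functions in round $i$. In round $L+1$, query $\hat f-\theta$ in the same way. ∎

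Our data distributions are specified by a random pair $(\mathbf{x}^0,\mathbf{x}^1)$. A labeled example is $(\mathbf{x}^b,b)$, where $b$ is an independent uniform bit. For a predictor $\hat f$ and a classifier $H$, define
$$
\ell(\hat f)=\mathbb{E}\big[(\hat f(\mathbf{x}^b)-b)^2\big],\qquad
\operatorname{gap}(H)=\big|\Pr[H(\mathbf{x}^1)=1]-\Pr[H(\mathbf{x}^0)=1]\big|.
$$

**Lemma 3.3.** *Suppose that $\operatorname{gap}(\mathbb{1}[\hat f>\theta])\le\gamma$ for all $\theta$. Let $\bar f$ be $\hat f$ clipped to $[0,1]$. Then $\ell(\hat f)\ge\ell(\bar f)\ge\frac14-\frac\gamma2$.*

*Proof.* Clipping cannot increase the loss. Integrating over $\theta\in[0,1]$ gives $\mathbb{E}\bar f(\mathbf{x}^1)-\mathbb{E}\bar f(\mathbf{x}^0)\le\gamma$. The claim follows from
$$
\ell(\bar f)=\tfrac14+\mathbb{E}\big(\bar f(\mathbf{x}^b)-\tfrac12\big)^2-\tfrac12\big(\mathbb{E}\bar f(\mathbf{x}^1)-\mathbb{E}\bar f(\mathbf{x}^0)\big).\qquad∎
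$$

We start from the following form of the PCP theorem.

**Theorem 3.4 (Dinur et al., 2011).** *There is a constant $c$ for which the following problem is NP-hard. The input is a system of $n$ quadratic equations, each in at most $c$ variables, over a finite field of size $Q=2^{\Theta(\sqrt{\log n})}$. One must distinguish the case in which the system is satisfiable (YES) from the case in which every assignment satisfies at most a $2/Q$ fraction of the equations (NO).*

We fix such a system. Throughout, $n$ is sufficiently large in terms of all constants.

## 4 Low-Degree Tests Split Every Feasible Functional

In our reduction a patch encodes a real function of the assignment. A weight vector then acts as a linear functional on such functions, and the teacher's filter is evaluation at a satisfying assignment.

In this section we construct a random partition of the assignments into two sides. An evaluation functional always vanishes on the functions supported on one of the sides. We show that in the NO case, a functional that respects the equations almost never does.

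### 4.1 Blocks and cylinders

Let $J$ be the least integer with $Q^J\ge n^3$. Draw $n^2$ independent uniform $J$-tuples of equations. The variables that occur in a tuple form a *block*, and an assignment to a block is called a *label* of the block. A block has at most $Q^{cJ}\le R:=n^{4c}$ labels.

With probability at least $1-2^{-5n}$, the tuples have the following property:

> $(\ast)$ For every set of at most $Q^{-1/3}n$ equations, fewer than $6n$ of the tuples lie entirely in the set.

Indeed, a tuple lies in a given such set with probability at most $1/n$. Hence $6n$ of them do so with probability at most $\binom{n^2}{6n}n^{-6n}\le(e/6)^{6n}\le2^{-6n}$, and there are at most $2^n$ sets. From now on the tuples are fixed.

For a partial assignment $\alpha$, let $\chi_\alpha$ be the indicator that an assignment agrees with $\alpha$. A *basic cylinder* is either the constant $1$ or a function $\chi_\alpha$, where $\alpha$ assigns the variables of one equation or of one block. Set $N=n^{8c+1}$. There are at most $N$ basic cylinders, and $N\ge4R^2$. We use three families of functions:

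- $\mathcal{Z}$ consists of the $\chi_\alpha$ for which $\alpha$ assigns the variables of an equation and violates it.
- $\mathcal{C}_t$ consists of the products of $t$ basic cylinders. Thus $\mathcal{C}_t\subseteq\mathcal{C}_{t+1}$ and $|\mathcal{C}_t|\le N^t$.
- $\mathcal{P}_t$ consists of the linear combinations of $\mathcal{C}_t$ of *weight* at most $N^t$. The weight is the sum of the absolute values of the coefficients.

Each $\mathcal{P}_t$ is convex and symmetric. Also, $\mathcal{P}_t\mathcal{P}_{t'}\subseteq\mathcal{P}_{t+t'}$ and $N\mathcal{P}_t\subseteq\mathcal{P}_{t+1}$.

**Definition 4.1.** A linear functional $\mu$ on real functions of the assignment is *$t$-feasible* if $\mu(1)\ne0$ and
$$
|\mu(zp)|\le|\mu(1)|/N\qquad\text{for all } z\in\mathcal{Z},\ p\in\mathcal{P}_t .
$$

For a function $g$, write $\mu_g(p)=\mu(gp)$. The definition immediately gives
$$
\mu\text{ is }(t+t')\text{-feasible},\quad g\in\mathcal{P}_{t'},\quad|\mu(g)|\ge|\mu(1)|\quad\Longrightarrow\quad\mu_g\text{ is }t\text{-feasible}. \tag{2}
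$$

### 4.2 The random test

Fix a constant $h$, let $D=2^h$, and take a complete $4$-ary tree of height $h$. Each leaf $u$ independently chooses one of the $n^2$ blocks uniformly. It also chooses independent uniform signs $\xi_u(\alpha)$, one for each label $\alpha$ of that block. The leaf computes $\sum_\alpha\xi_u(\alpha)\chi_\alpha$.

A node whose children compute $F_1,\dots,F_4$ computes
$$
\tfrac12(F_1F_2+F_2F_3+F_3F_4-F_4F_1)=F_2\,\frac{F_1+F_3}{2}+F_4\,\frac{F_3-F_1}{2}. \tag{3}
$$
When the children take values $\pm1$, one of the two fractions is zero and the other is $\pm1$. So every node takes values in $\{\pm1\}$. We call the function at the root a *random test*.

Consider a node of height $i$, and let $t=2^i$. By induction, it computes a multilinear polynomial of degree $t$ in its leaves, whose coefficients have absolute sum $2^{t-1}$. Each leaf has weight at most $R$, and $2R\le N$. Hence the function $F$ at this node satisfies
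$$
2F\in\mathcal{P}_t. \tag{4}
$$
In particular, $(1\pm F)/2\in\mathcal{P}_D$ for a random test $F$.

**Proposition 4.2.** *Assume the NO case and $(\ast)$, and let $\eta=n^{-3^h/2}$. Fix a $3D$-feasible functional $\mu$ and a sign $\pm$. With probability at least $1-\eta$ over a random test $F$, there is $p\in\mathcal{P}_{2D}$ such that*
$$
\Big|\mu\Big(\frac{1\pm F}{2}\,p\Big)\Big|\ge|\mu(1)|.
$$

The proof is in Appendix A, and the idea is as follows. At a single leaf, PCP soundness forces $\mu$ to be spread over many labels, except with probability $O(1/n)$. At a node of the form (3), failure requires three separate failures among the children. So each step up the tree doubles the degree and roughly cubes the failure probability. Our dimension will be $n^{O(2^h)}$, and therefore $\eta$ can be made smaller than any prescribed inverse power of the dimension.

We need a version with $k$ sides. Draw independent random tests $F_1,\dots,F_k$, and define a *random split* $(I_1,\dots,I_k)$ by
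$$
I_j=\frac{1+F_j}{2}\prod_{j'\ne j}\frac{1-F_{j'}}{2}\in\mathcal{P}_{kD}.
$$
These functions take values in $\{0,1\}$. At every assignment, at most one of them equals $1$.

**Corollary 4.3.** *Assume the NO case and $(\ast)$. Fix $j$ and a $3kD$-feasible functional $\mu$. With probability at least $1-k\eta$, there is $p\in\mathcal{P}_{2kD}$ with $|\mu(I_jp)|\ge|\mu(1)|$.*

*Proof.* Reveal the $k$ factors of $I_j$ one at a time. For each factor apply Proposition 4.2, and replace $\mu$ by $\mu_g$, where $g=\frac{1\pm F}{2}p\in\mathcal{P}_{3D}$. By (2), the current functional is $3D$-feasible before each of the $k$ applications. Its absolute value at $1$ never decreases. The product of the $k$ multipliers is the required $p$. ∎

## 5 A Teacher with $k$ Patches Defeats $k-1$ Rounds

We can now state and prove our main result.

**Theorem 5.1.** *Fix integers $k\ge2$ and $C\ge1$. There is a randomized polynomial-time reduction from the problem of Theorem 3.4 with the following output: a dimension $d=km\ge n$, and a polynomial-time sampler for pairs $(\mathbf{x}^0,\mathbf{x}^1)$ of vectors in $\mathbb{Z}^d$ with entries of magnitude $d^{O(kC)}$. The sampler has two properties.*

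1. *In the YES case, there is $\mathbf{w}\in\{0,k\}^m$ such that $f(\mathbf{x}^0;\mathbf{w})=0$ and $f(\mathbf{x}^1;\mathbf{w})=1$ for every sampled pair.*
2. *In the NO case, with probability at least $1-2^{-5n}$ over the reduction, every $(k-1)$-round classifier with $d^C$ queries has gap at most $d^{-C}$.*

*Proof.* **Parameters.** Draw the blocks as in Section 4.1, and set
$$
\Delta=4k^2D,\qquad t_i=(k-i+1)\Delta\quad(1\le i\le k),\qquad m=N^{k\Delta},\qquad d=km .
$$
Thus $d=k\,n^{4k^3(8c+1)2^h}$. Since $3^h/2^h\to\infty$, we can choose the constant $h$ so that $\eta\le d^{-2C-2}$. Finally, let
$$
T=d^{2C+2},\qquad K=5km^3T.
$$

**Coordinates.** Write $y$ for an assignment. Consider the monomials $\prod_{v\in U}\mathbb{1}[y_v=a_v]$ in which every $a_v$ is nonzero, and $U$ is contained in the variables of some $t_1$ equations or blocks. There are at most $|\mathcal{C}_{t_1}|\le m$ of them. To see this, extend the partial assignment by zeros to all variables of those equations or blocks. This maps the monomials injectively into $\mathcal{C}_{t_1}$.

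The monomials are linearly independent. Substituting $\mathbb{1}[y_v=0]=1-\sum_{a\ne0}\mathbb{1}[y_v=a]$ expands each member of $\mathcal{C}_{t_1}$ in them, with coefficients in $\{0,\pm1\}$. We identify a function in their span with its coefficient vector, padded with zeros to length $m$. By inclusion–exclusion, integer-valued functions have integer vectors.

Evaluation at an assignment is now the inner product with a vector in $\{0,1\}^m$. Conversely, any weight vector defines a linear functional on the span, which we extend linearly to all functions of the assignment.

**The sampler.** An example consists of $k-1$ independent *levels*. At level $i\in\{1,\dots,k-1\}$, draw a random split $(I_{i,1},\dots,I_{i,k})$. The *generators* of patch $j$ at level $i$ are the functions
$$
I_{i,j}\,q\quad\text{and}\quad zq,\qquad\text{for } z\in\mathcal{Z},\ q\in\mathcal{C}_{t_{i+1}+3kD}.
$$
There are at most $m$ of them, and each lies in $\mathcal{P}_{t_i}$. Give every generator $g$ of every patch an independent uniform coefficient $\zeta_g\in\{1,\dots,T\}$. Let $a_{i,j}=\sum_g\zeta_g\,g$, summed over the generators of patch $j$ at level $i$.

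Say that level $i$ *marks* patch $j$ at $y$ if $I_{i,j}(y)=1$. Each level marks at most one patch, so at every $y$ some patch is unmarked. Let $S_j(y)$ indicate that $j$ is the first unmarked patch. The function $S_j$ is determined by $k(k-1)$ tests. It is therefore a sum of at most $2^{k^2}\le N$ products of $k(k-1)$ factors $(1\pm F)/2$, and so $S_j\in\mathcal{P}_{\Delta}=\mathcal{P}_{t_k}$.

The sampler outputs
$$
\mathbf{x}^b[j]=b\,S_j-\sum_{i=1}^{k-1}K^{k-i}a_{i,j},\qquad b\in\{0,1\},\quad 1\le j\le k. \tag{5}
$$
All degrees are constant, so sampling takes polynomial time. The entries are integers of magnitude at most $K^k=d^{O(kC)}$.

**The YES case.** Let $y^*$ satisfy the system, and let $\mathbf{w}$ be $k$ times the vector that evaluates at $y^*$. Every $z\in\mathcal{Z}$ vanishes at $y^*$, and cylinders are nonnegative. Hence $a_{i,j}(y^*)\ge0$, with equality if level $i$ does not mark patch $j$ at $y^*$.

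The first unmarked patch thus has $\mathbf{w}\cdot\mathbf{x}^b[j]=kb$. Every other patch has $\mathbf{w}\cdot\mathbf{x}^b[j]\le0$. It follows that $f(\mathbf{x}^b;\mathbf{w})=b$.

**The NO case, one query.** Assume $(\ast)$. Let $\mathbf{x}_{\le i}$ be the contribution of the first $i$ levels:
$$
\mathbf{x}_{\le i}[j]=-\sum_{i'\le i}K^{k-i'}a_{i',j}.
$$
Fix $i\le k-1$, fix the levels before $i$, and fix any affine function $\phi(\mathbf{x})=\theta+\sum_j\mu_j(\mathbf{x}[j])$. We claim that
$$
\Pr\big[\operatorname{sign}\phi(\mathbf{x}^b)\ne\operatorname{sign}\phi(\mathbf{x}_{\le i})\text{ for some }b\in\{0,1\}\big]\le k\eta+1/T. \tag{6}
$$

Let $\beta$ be the maximum of $|\mu_j(q)|$ over all patches $j$ and all $q\in\mathcal{C}_{t_{i+1}}$. Each patch of $\mathbf{x}^b-\mathbf{x}_{\le i}$ is a combination of $\mathcal{C}_{t_{i+1}}$ of weight at most
$$
m^2T\sum_{i'=i+1}^{k}K^{k-i'}\le2m^2TK^{k-i-1},
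$$
where the term $i'=k$ accounts for $S_j$. Consequently, we always have
$$
|\phi(\mathbf{x}^b)-\phi(\mathbf{x}_{\le i})|\le\Gamma:=2km^2TK^{k-i-1}\beta. \tag{7}
$$
If $\beta=0$, this proves (6).

Otherwise, let $j$ and $q_0$ attain $\beta$, and put $\nu(p)=\mu_j(q_0p)$, so that $|\nu(1)|=\beta$. We show that with probability at least $1-k\eta$ over the split at level $i$, patch $j$ has a generator $g$ at that level with
$$
|\mu_j(g)|\ge\beta/m. \tag{8}
$$

- Suppose $\nu$ is not $3kD$-feasible. Then $|\mu_j(zpq_0)|>\beta/N$ for some $z\in\mathcal{Z}$ and $p\in\mathcal{P}_{3kD}$. Expanding $p$ gives $q\in\mathcal{C}_{3kD}$ with $|\mu_j(zqq_0)|\ge\beta N^{-3kD-1}$. Take $g=zqq_0$.
- Suppose $\nu$ is $3kD$-feasible. By Corollary 4.3, with probability at least $1-k\eta$ there is $p\in\mathcal{P}_{2kD}$ with $|\mu_j(I_{i,j}pq_0)|\ge\beta$. Expanding $p$ gives $q\in\mathcal{C}_{2kD}$ with $|\mu_j(I_{i,j}qq_0)|\ge\beta N^{-2kD}$. Take $g=I_{i,j}qq_0$.

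Condition on a split for which (8) holds, and on all coefficients at level $i$ except $\zeta_g$. As $\zeta_g$ varies, $\phi(\mathbf{x}_{\le i})$ runs through an arithmetic progression whose step has magnitude at least $K^{k-i}\beta/m=\frac52\Gamma$. At most one of its $T$ values lies in $[-\Gamma,\Gamma]$. For every other value, (7) shows that the signs agree. This proves (6).

**The NO case, all rounds.** Let $H$ be a $(k-1)$-round classifier with $d^C$ queries. Define its *truncated run* by answering the queries of round $i$ at the point $\mathbf{x}_{\le i}$. If $H$ is undefined on some sequence of answers, extend it arbitrarily.

The queries in round $i$ of the truncated run depend only on the levels before $i$, so (6) applies to each of them. By a union bound, all answers in the truncated run are correct for both $\mathbf{x}^0$ and $\mathbf{x}^1$, except with probability
$$
(k-1)\,d^C\,(k\eta+1/T)\le k^2d^{-C-2}\le d^{-C}.
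$$
When they are all correct, induction on the rounds shows that the actual runs on $\mathbf{x}^0$ and $\mathbf{x}^1$ both coincide with the truncated run. In that event $H(\mathbf{x}^0)=H(\mathbf{x}^1)$. Hence $\operatorname{gap}(H)\le d^{-C}$. ∎

In the YES case, the examples labeled $0$ are exactly those with $\mathbf{w}\cdot\mathbf{x}[j]\le\frac12$ for all $j$. The theorem therefore also applies to classification with an intersection of $k$ halfspaces as the target.

## 6 Over-Parameterized Training is NP-Hard

### 6.1 ReLU students

We first consider a finite training set.

**Theorem 6.1.** *Fix integers $L,C\ge1$. Given a training set in $\mathbb{Z}^d\times\{0,1\}$, it is NP-hard under randomized reductions to distinguish the following cases.*

1. *A no-overlap network with $L+2$ hidden units has zero error.*
2. *Every ReLU network with $L$ hidden layers and size at most $d^C$ has mean squared error at least $\frac14-d^{-C}$.*

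*Proof.* Apply Theorem 5.1 with $k=L+2$. Draw $M$ independent pairs, and include both labeled examples from each pair. The YES case gives case 1.

In the NO case, Lemma 3.2 shows that every thresholded network of the stated size has gap at most $d^{-C}$. All these classifiers are realized by one architecture with $L$ layers of $d^C$ units and all skip connections. A ReLU architecture with $P$ parameters and $L+1$ layers has VC dimension $O(PL\log P)$ (Bartlett et al., 2019), which here is polynomial in $d$.

By uniform convergence, a polynomial $M$ ensures, with probability at least $0.99$, that every such classifier has gap at most $2d^{-C}$ under the empirical distribution of the pairs. Lemma 3.3, applied to that distribution, gives case 2. ∎

For a learning algorithm we need no separate bound on the width, since its running time provides one.

**Corollary 6.2.** *Fix $L\ge1$ and an integer $a\ge1$. Suppose an algorithm runs in time polynomial in $d$ and the bit length of the examples, and has the following guarantee. On every distribution with labels in $\{0,1\}$ that is realized by a no-overlap network with $L+2$ units, it outputs with probability at least $2/3$ a ReLU network with $L$ hidden layers and risk at most $\frac14-d^{-a}$. Then* NP = RP.

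*Proof.* For any fixed $C$, the entries in Theorem 5.1 have $O(\log d)\le d$ bits once $n$ is large. The algorithm therefore runs in time $d^{a'}$, for an integer $a'$ that does not depend on $C$.

Take $C=a+a'+1$ and $k=L+2$, and run the algorithm on the sampler for $d^{a'}$ steps. Reject if it does not output a network of the required form. Otherwise, estimate the risk of its clipped output to within $d^{-a}/8$ on fresh examples.

In the YES case this risk is at most $\frac14-d^{-a}$ with probability at least $2/3$. In the NO case, except with probability $2^{-5n}$, Lemmas 3.2 and 3.3 show that it is at least $\frac14-d^{-C}/2$. Thus NP $\subseteq$ BPP, which implies NP = RP by self-reducibility. ∎

### 6.2 Other activation functions

Lemma 3.2 extends directly to piecewise linear activations, with one query for each breakpoint of each unit. A max-pooling layer costs one round of pairwise comparisons.

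For smooth activations, call a function $\psi$ *tame* if it is Lipschitz and $\psi-\lambda\sigma$ has bounded variation on $\mathbb{R}$ for some constant $\lambda$. The sigmoid, tanh, softplus, GELU and SiLU functions are all tame.

**Proposition 6.3.** *Fix $L,C\ge1$ and a tame $\psi$. Apply Theorem 5.1 with $k=L+2$ and a sufficiently large constant $C'$ in place of $C$, and suppose that its second conclusion holds. Consider any $\psi$-network with $L$ hidden layers and size at most $d^C$, in which the weights leaving hidden units have magnitude at most $d^C$. Its risk is at least $\frac14-d^{-C}$. The biases and the weights on the inputs are unrestricted.*

The proof is in Appendix B. For the five activations listed, networks of this kind approximate the teacher arbitrarily well in the YES case. So a good student exists, and the difficulty lies in finding it.

## 7 Discussion

We have shown that at any fixed depth, polynomial over-parameterization does not make ReLU networks efficiently trainable in the worst case, unless NP = RP. This holds when the labels are noiseless, the teacher has a constant number of units with one shared filter, and the goal is only to beat a constant predictor. The same teacher is learned by gradient descent when the inputs are Gaussian (Brutzkus and Globerson, 2017). For this model, a distributional assumption achieves something that no polynomial increase in width can.

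Our teacher has $L+2$ units, so its size depends on the student's depth, although not on the student's width. We do not know whether one teacher size gives NP-hardness at all depths. For $L=1$, our three units are within one of optimal, since a single ReLU can be fit to realizable data by linear programming. Our argument does not decide the case of two units.

The lower bound also uses the dynamic range of the inputs. Each entry has only $O(\log d)$ bits, but the hidden constant grows with $L$ and $C$. The theorem therefore says nothing about Boolean inputs, or about learners that are allowed time polynomial in the norm of the data. It would be interesting to know which of these restrictions, if any, allow width to help.

## Appendix A. Proof of Proposition 4.2

Assume the NO case and $(\ast)$. For the analysis only, let each leaf also give each of its labels an independent uniform *color* in $\{1,\dots,\rho\}$, where $\rho=\lceil\log^2n\rceil$. Different colors will provide independent chances for the test to succeed.

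The function $F$ at a node is a multilinear polynomial in the leaves below it. For a set $A$ of these leaves, let $\partial_AF$ be the formal mixed derivative in the leaves of $A$, with the remaining leaf functions substituted. It depends only on the leaves outside $A$. The calculation behind (4) also gives $\partial_AF\in\mathcal{P}_{2^i}$ at a node of height $i$.

**Definition A.1.** Consider a node of height $i$ with function $F$. A *witness of color $\tau$ for $\mu$* at this node consists of a nonempty set $A$ of at most $2^i$ leaves below it, a label $\alpha_u$ of color $\tau$ for each $u\in A$, and a function $p\in\mathcal{P}_{2^i}$, such that
$$
|\mu(\partial_AF\cdot\chi\cdot p)|\ge2|\mu(1)|,\qquad\text{where }\chi=\prod_{u\in A}\chi_{\alpha_u}.
$$

Fix a color $\tau$. Let $\delta_i$ be the supremum, over all $3\cdot2^i$-feasible functionals $\mu$, of the probability that a node of height $i$ has no witness of color $\tau$ for $\mu$. In the next two lemmas, all witnesses have color $\tau$.

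### A.1 A single leaf

**Lemma A.2.** $\delta_0\le7/n$.

*Proof.* Normalize so that $\mu(1)=1$. For each equation $e$, the indicators of the at most $R$ assignments to its variables sum to $1$. By feasibility, the violating assignments contribute at most $R/N\le\frac12$ to $\mu(1)$ in absolute value. So we can choose an assignment $\alpha_e$ that satisfies $e$ and has
$$
|\mu(\chi_{\alpha_e})|\ge\frac1{2R}.
$$

Give each variable $v$ the list of values $\{\alpha_e(v): e\text{ contains }v\}$. Let $r=\lfloor Q^{1/(2c)}\rfloor$, and call $v$ *heavy* if its list has more than $r$ values.

Assign each variable an independent uniform value from its list. An equation with no heavy variable is then satisfied with probability at least $r^{-c}$. Since we are in the NO case, the fraction of such equations is at most
$$
2r^c/Q\le2Q^{-1/2}\le Q^{-1/3}.
$$
By $(\ast)$, the block of the leaf contains a heavy variable $v$ with probability at least $1-6/n$.

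Suppose it does. For each value $a$ in the list of $v$, choose $e$ with $\alpha_e(v)=a$. We have $\chi_{\alpha_e}=\sum_\alpha\chi_\alpha\chi_{\alpha_e}$, where $\alpha$ ranges over the labels of the block. Hence some label $\alpha$ satisfies
$$
|\mu(\chi_\alpha\cdot N\chi_{\alpha_e})|\ge\frac{N}{2R^2}\ge2.
$$
This product is a nonzero function, so $\alpha(v)=a$. Different values $a$ therefore give different labels, and we obtain at least $r$ of them.

At a leaf $\partial_AF=1$, and $N\chi_{\alpha_e}\in\mathcal{P}_1$. So any one of these labels gives a witness if its color is $\tau$. The probability that none has color $\tau$ is at most $e^{-r/\rho}$. This is at most $1/n$, because $r=2^{\Omega(\sqrt{\log n})}$. ∎

### A.2 The induction step

**Lemma A.3.** $\delta_{i+1}\le6\delta_i^3$.

*Proof.* Let $t=2^i$, and let $\mu$ be $6t$-feasible. Index the four children cyclically. Let $F_1,\dots,F_4$ be their functions, and let $F$ be the function (3) of the parent. The blocks, signs and colors in the four subtrees are independent. There are two ways to build a witness at the parent.

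*From two adjacent children.* Call child $j$ *good* if it has a witness for $\mu$. In that case fix one, $(A_j,\chi_j,p_j)$, as a function of subtree $j$ alone. Put
$$
g_j=\partial_{A_j}F_j\cdot\chi_j\cdot p_j\in\mathcal{P}_{3t},\qquad\mu^j=\mu_{g_j}.
$$
By (2), $\mu^j$ is $3t$-feasible.

Suppose an adjacent child $j'$ has a witness $(A',\chi',p')$ for $\mu^j$. By (3),
$$
\partial_{A_j\cup A'}F=\pm\tfrac12\,\partial_{A_j}F_j\cdot\partial_{A'}F_{j'},
$$
and so
$$
\big|\mu(\partial_{A_j\cup A'}F\cdot\chi_j\chi'\cdot p_jp')\big|\ge\tfrac12\cdot2|\mu^j(1)|\ge2|\mu(1)|.
$$
Since $|A_j\cup A'|\le2t$ and $p_jp'\in\mathcal{P}_{2t}$, the parent has a witness for $\mu$.

*From one child.* Let $G_j$ be the coefficient of $F_j$ in (3):
$$
G_1=\tfrac{F_2-F_4}{2},\qquad G_3=\tfrac{F_2+F_4}{2},\qquad G_2=\tfrac{F_1+F_3}{2},\qquad G_4=\tfrac{F_3-F_1}{2}.
$$
Then $G_1^2+G_3^2=G_2^2+G_4^2=1$. By (4) and convexity, $2G_j\in\mathcal{P}_t$.

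Given only subtrees $j$ and $j+2$, we can therefore choose $j'\in\{j+1,j+3\}$ with $|\mu(2G_{j'}^2)|\ge|\mu(1)|$. By (2), the functional $\nu=\mu_{2G_{j'}^2}$ is $3t$-feasible.

Suppose child $j'$ has a witness $(A,\chi,p)$ for $\nu$. Since $\partial_AF=G_{j'}\,\partial_AF_{j'}$,
$$
\big|\mu(\partial_AF\cdot\chi\cdot2G_{j'}p)\big|=\big|\nu(\partial_AF_{j'}\cdot\chi\cdot p)\big|\ge2|\nu(1)|\ge2|\mu(1)|.
$$
As $2G_{j'}p\in\mathcal{P}_{2t}$, the parent again has a witness for $\mu$.

*Counting failures.* Suppose the parent has no witness. On a four-cycle, either two opposite children both fail to be good, or two adjacent children are both good.

1. Suppose $j$ and $j+2$ are not good. Then the child $j'$ chosen in the second construction also has no witness for $\nu$. Both $j'$ and $\nu$ are determined by subtrees $j$ and $j+2$. So these three failures occur together with probability at most $\delta_i^3$. There are two opposite pairs.
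2. Suppose $j$ and $j+1$ are good. Then neither $j+1$ nor $j-1$ has a witness for $\mu^j$, and $j+2$ has no witness for $\mu^{j+1}$. Reveal the subtrees in the order $j,\ j+1,\ j-1,\ j+2$. Each of the three failures concerns a fresh subtree and a feasible functional that is already determined. Their joint probability is at most $\delta_i^3$. There are four adjacent pairs.

A union bound over the six events completes the proof. ∎

### A.3 From witnesses to a split

Lemmas A.2 and A.3 give $\sqrt6\,\delta_h\le(7\sqrt6/n)^{3^h}$. Hence the root has a witness of every color, except with probability at most $\rho(18/n)^{3^h}$. There are at most $2^{4^h}$ sets of leaves. So when every color has a witness, some nonempty set $A$ of at most $D$ leaves is used by witnesses of at least $\rho'=\rho\,2^{-4^h}$ colors. Call such a set *popular*.

Fix $A$. Condition on all blocks, all colors, and the signs at the leaves outside $A$. This information determines which witnesses use $A$, and the signs at the leaves in $A$ remain independent and uniform. Suppose $A$ is popular, and choose one witness $((\alpha_u)_{u\in A},p)$ for each of at least $\rho'$ colors.

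Consider one of these witnesses. For $s\in\{\pm1\}^A$, let $F^s$ be $F$ with the leaves in $A$ replaced by the constants $s_u$. Since $F$ is multilinear in its leaves and $A$ is nonempty,
$$
2^{-|A|}\sum_{s}\Big(\prod_{u\in A}s_u\Big)\,\mu\Big(\frac{1\pm F^s}{2}\,\chi p\Big)=\pm\tfrac12\,\mu(\partial_AF\cdot\chi p).
$$
The right side has magnitude at least $|\mu(1)|$. So there is a vector $s$ with
$$
\Big|\mu\Big(\frac{1\pm F^s}{2}\,\chi p\Big)\Big|\ge|\mu(1)|.
$$

If $\xi_u(\alpha_u)=s_u$ for all $u\in A$, then $F\chi=F^s\chi$. In that event the proposition holds with the multiplier $\chi p\in\mathcal{P}_{2D}$. The event has probability $2^{-|A|}\ge2^{-D}$. Witnesses of different colors use different labels at every leaf of $A$, so their events are independent.

Summing over $A$, the total probability of failure is at most
$$
\rho\,(18/n)^{3^h}+2^{4^h}\exp\!\big(-\rho\,2^{-4^h-D}\big).
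$$
Here $h$ is constant and $\rho=\lceil\log^2n\rceil$, so this is at most $n^{-3^h/2}$ for large $n$. ∎

## Appendix B. Proof of Proposition 6.3

Since $\psi-\lambda\sigma$ is continuous and has bounded variation, we can divide $\mathbb{R}$ into $O(1/\epsilon)$ intervals on each of which it varies by at most $\epsilon$. Interpolate it linearly on the bounded intervals, extend it by constants on the two unbounded ones, and add $\lambda\sigma$. This gives a piecewise linear function $\tilde\psi$ with $O(1/\epsilon)$ breakpoints and $\sup|\psi-\tilde\psi|\le\epsilon$.

Let $W=d^C$, and let $\hat f$ be a network as in the proposition. Obtain $\tilde f$ from it by replacing $\psi$ with $\tilde\psi$. Let $e_i$ be the largest resulting change in a unit of the first $i$ layers, and let $\Lambda$ be the Lipschitz constant of $\psi$. Then $e_1\le\epsilon$ and $e_{i+1}\le\max\{e_i,\ \epsilon+\Lambda W^2e_i\}$. The output changes by at most $W^2e_L$, so
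$$
\sup|\hat f-\tilde f|=O(W^{2L}\epsilon).
$$

Take $\epsilon=d^{-(2L+1)C-1}$. For large $d$, the clipped versions of $\hat f$ and $\tilde f$ then have risks within $d^{-C}/2$ of each other.

As in Lemma 3.2, every threshold of $\tilde f$ is an $(L+1)$-round classifier with $O(W/\epsilon)$ queries. This number is at most $d^{C'}$ for $C'=(2L+2)C+2$. By Theorem 5.1 and Lemma 3.3, the clipped version of $\tilde f$ has risk at least $\frac14-d^{-C'}/2$. Therefore $\ell(\hat f)\ge\frac14-d^{-C}$. ∎
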